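\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{One Correct Model Among Exponentially Many:\\ Minimax Multiple Robustness for Quantile Residual Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantiles of remaining lifetime summarize the prognosis of patients who reach a landmark time. The doubly robust estimator of \citet{hong} is consistent for these quantiles when the censoring model and one further working model are correct. We construct an estimator that accepts countably many candidate models and needs only one of them to be accurate. Suppose that one of $M$ candidates is within $\eps$, in supremum norm over time, of either the conditional survival curve or the joint treatment and censoring mechanism. Under a positivity bound, the error of the estimator is then of order at most $n^{-1/2}+\eps+(\log M)/n$. The remaining nuisance function is arbitrary, no hazards need exist, and the estimator is not told $\eps$ or which kind of candidate is accurate. A matching lower bound shows that this is the minimax rate. Root-$n$ multiple robustness can therefore be guaranteed exactly when $\log M=O(\sqrt n)$. We also obtain asymptotic efficiency and Wald intervals when just one of the two nuisance functions lies in any of countably many models with finite entropy integral.

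\medskip\noindent\textbf{Keywords:} Causal inference; Quantile residual life; Multiple robustness; Minimax rate; Right censoring
\end{abstract}

\section{Introduction}

A patient who has come through the acute phase of an illness wants to know how much time is likely to remain. \citet{hong} gave this question a causal form by comparing, between treatments, a quantile of residual lifetime among survivors to a landmark $t_0$. Estimation involves a propensity score, a censoring distribution and an outcome distribution. Their Theorem~2 establishes consistency when the censoring model and at least one of the other two models are correct. It gives no rate of convergence, and it allows one working model for each function. In a study with dozens of covariates, however, the number of plausible specifications is enormous.

The special role of the censoring model can be removed by known methods. Estimators based on the efficient influence function are consistent if the outcome model is correct, or if the propensity and censoring models both are \citep{hubbard,bai,westling}, and \citet{zhang} developed this theory for censored quantile treatment effects. The inference results of the last two papers require all nuisance estimators to converge, fast enough to make a second-order remainder negligible. Multiply robust estimators for missing data allow a fixed number of working models, of which only one need be correct \citep{han,chan,li}. When the number $M$ of models grows, selecting among them incurs an error of order $\{(\log M)/n\}^{1/2}$. If the other nuisance function cannot be learned, the usual product bound passes this error on to the target in full.

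For uncensored outcomes, balancing methods can remove such first-order errors \citep{athey,hirshberg,wangshah}; calibration of fitted nuisance functions is another route \citep{vdl}. The closest results to ours are recent. For the partially linear model and for linear functionals, \citet{guetal} obtained the rate $n^{-1/2}+\eps+\omega^2$ from an outcome class with approximation error $\eps$ and stochastic error $\omega$. \citet{gu} replaced $\eps$ by a product of two approximation errors; that estimator is chosen according to which of the two is smaller and is tuned to their sizes. \citet{hu} determined the sharp risk in the partially linear model with two learners. These results do not cover censoring in continuous time. There the bias is a Stieltjes integral of one error curve against another \citep{ying}, and a survival curve can be accurate although its hazard is not.

We determine how much multiple robustness is possible under right censoring. Theorem~\ref{thm:main} bounds the risk of a single estimator by that of the best candidate, whichever nuisance function it describes, with accuracy measured on the survival curves alone. The same estimator attains a product bound of the form found by \citet{gu}, without knowledge of the approximation errors or their order. Theorem~\ref{thm:clt} gives efficient inference from one correct model, and Theorem~\ref{thm:minimax} gives the matching lower bound.

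The construction borrows several ideas. Choosing forecasts so that a collection of bets cannot profit is defensive forecasting \citep{vovk}. We find such forecasts by the minimax argument that \citet{foster} attribute to Hart, as in online multicalibration \citep{gupta}; \citet{kim} connected multicalibration with propensity weighting. Averaging sequentially evaluated scores follows \citet{luedtke}, and weighting candidates by code length follows \citet{barron}. To these we add tests built from the two robustness identities of the censored-data score, and an interval test that learns either survival curve in supremum norm while the other is unknown.

Section~\ref{sec:frame} sets out the estimand and assumptions. Section~\ref{sec:est} contains the estimator and its guarantees, Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

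\section{Causal Framework}\label{sec:frame}

\subsection{Setup and target estimand}

We observe $n\ge2$ independent copies $O_1,\dots,O_n$ of $O=(X,A,Y,\Delta)$. Here $X\in\mathbb R^d$ contains baseline covariates, $A\in\{0,1\}$ is the treatment, $Y=\min(T,C)$ and $\Delta=I(T\le C)$, for an event time $T>0$ and a censoring time $C\ge0$. Let $T_a$ be the potential event time under treatment $a$. We fix $a$ and usually omit it from the notation. For a landmark $t_0>0$ and a level $\tau\in(0,1)$, put
\[
\psi(t)=P(T_a>t),\qquad U(\theta)=(1-\tau)\psi(t_0)-\psi(t_0+\theta).
\]
The $\tau$-quantile of $T_a-t_0$ given $T_a>t_0$ is
\[
q=q_a(\tau;t_0)=\inf\{\theta\ge0:U(\theta)\ge0\}.
\]
The Observed Survivor Quantile Contrast of \citet{hong} is $\delta=q_1-q_0$. We work up to a horizon $L=t_0+\ell$ such that $0<q<\ell$.

\subsection{Assumptions}

\begin{assumption}[Consistency and exchangeability]\label{a1}
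$T=T_a$ on $\{A=a\}$, and $T_a\perp A\mid X$.
\end{assumption}
\begin{assumption}[Independent censoring]\label{a2}
$T\perp C\mid A,X$.
\end{assumption}
\begin{assumption}[Positivity]\label{a3}
For a known $\eta>0$, $P(A=a,\,T>L,\,C\ge L\mid X)\ge\eta$ almost surely.
\end{assumption}
\begin{assumption}[Separated quantile]\label{a4}
For some $\kappa>0$, $|U(\theta)|\ge\kappa|\theta-q|$ for all $\theta\in[0,\ell]$.
\end{assumption}

The first two assumptions are those of the causal diagram in \citet{hong}. Assumption~\ref{a3} is stronger than their qualitative positivity condition; a remark in Section~\ref{sec:proposed} shows how to guard against its failure. Since $U$ is monotone, Assumption~\ref{a4} holds whenever $U$ has a positive derivative at $q$. The conditional laws of $T$ and $C$ may have atoms or singular parts, and may depend on $X$ in any measurable way.

\subsection{Identification by an augmented score}

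It is convenient to regard assignment to the other arm as censoring at time zero. Let $C'=C$ if $A=a$ and $C'=0$ otherwise. The nuisance functions then reduce to two curves,
\[
\mu^\circ(u\mid x)=P(T>u\mid A=a,X=x),\qquad H^\circ(u\mid x)=P(C'\ge u\mid X=x).
\]
For $u>0$, $H^\circ(u\mid x)=e_a(x)G_a(u\mid x)$ is the product of the propensity score and the censoring survival function. By Assumption~\ref{a1}, $\psi(t)=E\mu^\circ(t\mid X)$. Given $X$, the observable pair $(T\wedge C',I(T\le C'))$ has the law it would have if $T$ and $C'$ were independent with these two curves. This follows from Assumption~\ref{a2}, because the pair equals $(0,0)$ on $\{A\ne a\}$ whatever the value of $T$.

A \emph{curve} is a nonincreasing function from $[0,L]$ to $[\eta,1]$ with value $1$ at $0$. \emph{Outcome curves} $\mu$ are right-continuous and \emph{weight curves} $H$ are left-continuous. We write $\|f\|$ for the supremum norm on $[0,L]$, and $\|f\|_v$ for $\|f\|$ plus the total variation of $f$. Unless stated otherwise, constants in $\lesssim$ depend only on $\eta$, $\kappa$ and $L$.

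With $B(u)=I(T>u)$ and $Z(u)=I(C'\ge u)$, define for $t\le L$
\begin{align}
\phi_t(\mu,H)&=\mu(t)\Big\{1+\int_{(0,t]}\frac ZH\,d\Big(\frac B\mu\Big)\Big\}\label{eq:score}\\
&=\mu(t)\Big[1+I(A=a)\Big\{\int_{(0,t\wedge Y]}\frac{d(1/\mu)}{H}-\frac{\Delta I(Y\le t)}{\mu(Y)H(Y)}\Big\}\Big].\nonumber
\end{align}
Let $\phi^\circ_t$ be its value at the true curves. Then $\phi_t^\circ-\psi(t)$ is the efficient influence function of $\psi(t)$ in the nonparametric model \citep{westling}. The next lemma collects standard properties of this score \citep[see][]{westling,ying}.

\begin{lemma}[Properties of the score]\label{lem:score}
For all curves and all $t\le L$, we have $|\phi_t(\mu,H)|\lesssim1$ and
\begin{equation}\label{eq:lip}
|\phi_t(\mu,H)-\phi_t(\mu',H')|\lesssim\|\mu-\mu'\|+\|H-H'\|.
\end{equation}
If $T$ and $C'$ are independent with curves $\mu'$ and $H'$, then
\begin{equation}\label{eq:bias}
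|E\phi_t(\mu,H)-\mu'(t)|\lesssim\min\big\{\|\mu-\mu'\|_v\,\|H-H'\|,\ \|\mu-\mu'\|\,\|H-H'\|_v\big\}.
\end{equation}
\end{lemma}

\section{Estimation and Inference}\label{sec:est}

\subsection{Candidate models}\label{sec:cand}

A \emph{candidate} $c$ is a measurable rule that produces a curve $c_i$ from $O_1,\dots,O_{i-1}$ and $X_i$, for each $i\le n$. It may be a fixed function of $X_i$. It may also be a fitting procedure, such as Cox regression or a survival forest, trained on the earlier observations and truncated below at $\eta$.

The analyst supplies a countable library $\cM$ of outcome candidates and a countable library $\cH$ of weight candidates. Both may depend on $n$. Each candidate has a code length $K(c)\ge0$, with $\sum_c e^{-K(c)}\le1$ in each library. For a list of $M$ candidates one can take $K=\log M$.

Let $c_i^\circ$ be the true curve at which $c_i$ aims, either $\mu^\circ(\cdot\mid X_i)$ or $H^\circ(\cdot\mid X_i)$. The errors of $c$, unknown to the analyst, are
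\[
\eps(c)=\frac1n\sum_{i=1}^nE\|c_i-c_i^\circ\|,\qquad v(c)=\Big(\frac1n\sum_{i=1}^nE\|c_i-c_i^\circ\|_v^2\Big)^{1/2}.
\]

Whole models enter through nets. Let $\mathcal C_1,\mathcal C_2,\dots$ be classes of curve-valued functions of $x$, and let $N_k(r)<\infty$ be the covering number of $\mathcal C_k$ in the supremum norm over $(u,x)$. A library \emph{includes} these classes if, for all $k,l\ge1$, it contains a minimal $2^{-l}$-net of $\mathcal C_k$ with code length
\[
\log N_k(2^{-l})+2\log(k+1)+2\log(l+1).
\]
This uses less than half of the available weight.

\subsection{Proposed multiply robust estimator}\label{sec:proposed}

The observations are processed in order. For subject $i$ we choose a forecast of the follow-up from the earlier data and $X_i$, and evaluate the score at the curves that this forecast implies. Only the finitely many \emph{active} candidates, those with $K(c)\le n$, are used. Let $\cT=\{t_0+j\ell/n:0\le j\le n\}$.

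\paragraph{Discretization.} Round each active curve $c_i$ to $\tilde c_i=\lceil nc_i\rceil/n$ if it is an outcome curve, and to $\tilde c_i=\max(\eta,\lfloor nc_i\rfloor/n)$ if it is a weight curve. These are step curves of the same kind, within $1/n$ of the originals. Let $0=u_0<\dots<u_J=L$ consist of $0$, $\cT$ and all their jump points. The grid depends on $i$. Record the follow-up of subject $i$ by the symbol
\[
\xi=\begin{cases}2j-1&\text{if }C'<T\text{ and }u_{j-1}\le C'<u_j,\\ 2j&\text{if }T\le C'\text{ and }u_{j-1}<T\le u_j,\\ 2J+1&\text{if }T>L\text{ and }C'\ge L.\end{cases}
\]
For step curves on the grid, checking each value of $\xi$ gives
\begin{equation}\label{eq:cells}
\begin{split}
\int_{(u_{j-1},u_j]}Z\,d\Big(\frac B\mu\Big)&=\frac{I(\xi\ge2j+1)}{\mu(u_j)}-\frac{I(\xi\ge2j)}{\mu(u_{j-1})},\\
\int_{[u_{j-1},u_j)}B\,d\Big(\frac ZH\Big)&=\frac{I(\xi\ge2j)}{H(u_j)}-\frac{I(\xi\ge2j-1)}{H(u_{j-1})}.
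\end{split}
\end{equation}
Here and below, a left-continuous integrator $f$ gives mass $f(\beta)-f(\alpha)$ to $[\alpha,\beta)$. In particular, $\phi_t(\mu,H)$ is a function of $\xi$ for such curves and $t\in\cT$.

\paragraph{Forecasts.} Let $\mathcal Q_J$ be the polytope of laws $p$ on $\{1,\dots,2J+1\}$ with $p(2J+1)\ge\eta$. Fix a finite $1/n$-net $\mathcal N_J\subset\mathcal Q_J$ in total variation distance. With $h_k=p(\xi=k\mid\xi\ge k)$, a forecast $p\in\mathcal N_J$ defines step curves by
\[
\mu_p(u_j)=\prod_{k=1}^j(1-h_{2k}),\qquad H_p(u_j)=\prod_{k=1}^j(1-h_{2k-1}).
\]
Both are at least $\eta$, because $\mu_p(L)H_p(L)=p(2J+1)$. Moreover, $p$ is the law of $\xi$ when $T$ and $C'$ are independent with curves $\mu_p$ and $H_p$.

Write $\phi_t[p]=\phi_t(\mu_p,H_p)$. For $c\in\cM$ put $c^p=\mu_p$ and $\phi_t[c;p]=\phi_t(\tilde c_i,H_p)$. For $c\in\cH$ put $c^p=H_p$ and $\phi_t[c;p]=\phi_t(\mu_p,\tilde c_i)$.

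\paragraph{Tests.} A test $g$ specifies a function $g_i(p,\xi)$ for each $i$. We use three families.
\begin{enumerate}
\item For each active $c$, each $t\in\cT$ and each sign, the test $\pm(\phi_t[p]-\phi_t[c;p])$.
\item For each pair of active $c,c'$ in the same library, each $t\in\cT$ and each sign, the test $\pm(\phi_t[c;p]-\phi_t[c';p])$.
\item For each active $c$, an \emph{interval test}. Let $D=\tilde c_i/c^p-1$. Let $\beta$ be the first grid point maximizing $|D|$, let $s$ be the sign of $D(\beta)$, and let $\alpha$ be the first grid point minimizing $sD$ over $[0,\beta]$. The test is $\|\tilde c_i-c^p\|\,\zeta$, where
\[
\zeta=s\int_{(\alpha,\beta]}Z\,d\Big(\frac B{\mu_p}\Big)\quad\text{if }c\in\cM,\qquad
\zeta=s\int_{[\alpha,\beta)}B\,d\Big(\frac Z{H_p}\Big)\quad\text{if }c\in\cH.
\]
\end{enumerate}
Let $K_g$ be the sum of the code lengths of the candidates in $g$, and let $b_{g,i}(p)=\max_\xi|g_i(p,\xi)|$.

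\paragraph{Choice of forecast.} For each test $g$ and each $\lambda\in\{1/n,2/n,\dots,n\}$, start from the weight $W_0(g,\lambda)=e^{-K_g}$. At step $i$, set
\[
\chi_i(g,\lambda;p,\xi)=\exp\{\lambda g_i(p,\xi)-\lambda^2b_{g,i}(p)^2/2\},\qquad
\Gamma_i(p,\xi)=\sum_{g,\lambda}W_{i-1}(g,\lambda)\,\chi_i(g,\lambda;p,\xi).
\]
Let $\nu_i$ be the probability vector on $\mathcal N_J$ of least Euclidean norm among the solutions of the linear program
\begin{equation}\label{eq:lp}
\min_\nu\ \max_{Q\in\mathcal Q_J}\ \sum_{p,\xi}\nu(p)\,Q(\xi)\,\Gamma_i(p,\xi).
\end{equation}
Then reveal the symbol $\xi_i$ of subject $i$ and update
\[
W_i(g,\lambda)=W_{i-1}(g,\lambda)\sum_p\nu_i(p)\,\chi_i(g,\lambda;p,\xi_i).
\]

\paragraph{The estimator.} For $t\in\cT$, let $\widehat\phi_i(t)=\sum_p\nu_i(p)\phi_t[p]$, evaluated at $\xi_i$. Put $\widehat\psi(t)=n^{-1}\sum_i\widehat\phi_i(t)$ and $\widehat U(\theta)=(1-\tau)\widehat\psi(t_0)-\widehat\psi(t_0+\theta)$. As $\widehat U$ need not be monotone, we invert it by rearrangement \citep{cfg}:
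\[
\widehat q(z)=\frac\ell n\sum_{j=1}^nI\{\sqrt n\,\widehat U(j\ell/n)<z\},\qquad \widehat q=\widehat q(0).
\]
Running the procedure for both arms gives $\widehat\delta=\widehat q_1-\widehat q_0$.

\begin{theorem}[Multiple Robustness]\label{thm:main}
Let
\[
r_n=\min\Big[\inf_{c\in\cM\cup\cH}\Big\{\eps(c)+\frac{K(c)}n\Big\},\ \inf_{c\in\cM,\,c'\in\cH}\Big\{v(c)v(c')+\frac{K(c)+K(c')}n\Big\}\Big].
\]
Under Assumptions~\ref{a1}--\ref{a4}, for all $n\ge2$ and all libraries,
\[
E|\widehat q-q|\lesssim n^{-1/2}+r_n.
\]
For a fixed law, if Assumption~\ref{a4} is weakened to $U(\theta)>0$ for $\theta\in(q,\ell]$, then $r_n\to0$ still implies $E|\widehat q-q|\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first infimum involves a single candidate, and the other library may be entirely wrong. Complexity enters as $K/n$, the square of the usual selection error.

\begin{remark*}[Relation to double robustness]
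Let $\cM$ contain only the fitted outcome model of \citet{hong}, and let $\cH$ contain only the product of their fitted propensity and censoring models. A fit that is consistent uniformly in $u\le L$, in probability at a new $X$, has $\eps(c)\to0$. Theorem~\ref{thm:main} then gives consistency in both cases of their Theorem~2, and also when only the outcome model is correct.

A pretest preserves their conclusion when Assumption~\ref{a3} fails. Enumerate the finite unions of rational boxes in $\mathbb R^d$ as $\mathcal B_1,\mathcal B_2,\dots$, and return their estimator, clipped to $[0,\ell]$, whenever
\[
\max_{k\le n}\frac1n\sum_iI(X_i\in\mathcal B_k)\{\eta-I(T_i>L,\,C_i'\ge L)\}>n^{-1/4}.
\]
Under Assumption~\ref{a3} this event has probability at most $ne^{-2\sqrt n}$ by Hoeffding's inequality, so our theorems are unaffected. If the assumption fails, the summand has positive mean for some $k$, and the probability tends to one.
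\end{remark*}

\begin{corollary}[Sparse Cox and logistic models]\label{cor:cox}
Let $X\in[-1,1]^d$ and fix $b>0$. Let $\mathcal C_s$ consist of the functions $\exp\{-\Lambda(u)e^{\beta^\top x}\}$ with $\|\beta\|_0\le s$, $\|\beta\|_1\le b$, and $\Lambda$ nondecreasing and $b$-Lipschitz with $\Lambda(0)=0$. Let $\mathcal C_s'$ consist of the weight curves equal to $\operatorname{expit}(\gamma_0+\gamma^\top x)G(u\mid x)$ for $u>0$, with $G\in\mathcal C_s$, $\|\gamma\|_0\le s$ and $|\gamma_0|+\|\gamma\|_1\le b$. Truncate both classes below at $\eta$, and let $\cM$ include all $\mathcal C_s$ and $\cH$ all $\mathcal C'_s$, $s\ge1$. Under Assumptions~\ref{a1}--\ref{a4}, if $\mu^\circ\in\mathcal C_s$ or $H^\circ\in\mathcal C'_s$, then
\[
E|\widehat q-q|\lesssim n^{-1/2}+\frac{s\log(dn)}n,
\]
with a constant that also depends on $b$.
\end{corollary}

Indeed, these curves are Lipschitz in the coefficients and in $\Lambda$, so $\log N_s(r)\lesssim s\log(2d/r)+1/r$ for $r\le1$. The corollary follows from Theorem~\ref{thm:main} at a net point with $r\asymp n^{-1/2}$.

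\subsection{Inference}

For efficiency, the forecasts must eventually learn both curves. One of them may be learned arbitrarily slowly, and this requires no model. Call a library \emph{consistent} if the infimum of $\eps(c)+K(c)/n$ over it tends to zero.

\begin{lemma}[Universal candidates]\label{lem:dense}
For every countable $\mathcal D\subset[0,L]$ there is a fixed sequence of candidates of each kind with the following property. Any library containing the sequence, with code lengths not depending on $n$, is consistent under every law satisfying Assumption~\ref{a3} whose corresponding true curves are continuous on $(0,L]\setminus\mathcal D$.
\end{lemma}

This covers continuous times, times recorded on a lattice, and mixtures of the two. For standard errors we estimate the reciprocal slope of $U$ from the estimating function itself, in the manner of \citet{woodruff}. For arm $a$, put
\[
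\widehat I_{a,i}=\sqrt n\,\{\widehat q(1)-\widehat q(0)\}\,\{\widehat\phi_i(t_0+\widehat q)-(1-\tau)\widehat\phi_i(t_0)\},\qquad
\widehat\sigma^2=\frac1n\sum_i(\widehat I_{1,i}-\widehat I_{0,i})^2.
\]

\begin{theorem}[Efficient Inference]\label{thm:clt}
Fix a law satisfying Assumptions~\ref{a1}--\ref{a3} for which $U'(q)$ exists and is positive. Let both libraries be consistent. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $r_n=o(n^{-1/2})$;
\item[(ii)] $\mu^\circ$ or $H^\circ$ belongs to a fixed class $\mathcal C_k$ included in its library, and $\int_0^1\{\log N_k(r)\}^{1/2}dr<\infty$.
\end{enumerate}
Then
\[
\widehat q-q=\frac1n\sum_{i=1}^nI_a(O_i)+o_p(n^{-1/2}),\qquad I_a=\frac{\phi^\circ_{t_0+q}-(1-\tau)\phi^\circ_{t_0}}{U'(q)}.
\]
If the hypotheses hold in both arms and $\sigma^2=E(I_1-I_0)^2>0$, then $\sqrt n(\widehat\delta-\delta)/\widehat\sigma$ converges in distribution to $N(0,1)$.
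\end{theorem}

Appendix~\ref{app:clt} proves the lemma and the theorem. The function $I_a$ is the nonparametric efficient influence function of $q$, obtained from that of $\psi$ by differentiating $U(q)=0$. Condition (ii) holds for the classes of Corollary~\ref{cor:cox} with $d$ fixed. Thus, once the candidates of Lemma~\ref{lem:dense} are added, one correct Cox model for the outcome yields an efficient estimator and valid Wald intervals, with no model or rate condition for treatment and censoring. The same estimator has these properties when the roles are reversed.

\section{Minimax Analysis: The Cost of Many Models}\label{sec:opt}

We now ask whether another procedure could tolerate more candidates. Consider libraries of fixed functions of $x$. Let $\mathcal P(\cM,\cH,\eps_0)$ be the set of laws that satisfy Assumptions~\ref{a1}--\ref{a4}, with given $\eta$ and $\kappa$, and for which some $c\in\cM\cup\cH$ has $\eps(c)\le\eps_0$.

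\begin{theorem}[Minimax Rate]\label{thm:minimax}
Let $\eta\le(1-\tau)/32$ and $\kappa\le1/(4\ell)$. For all $n\ge2$, all integers $M_1,M_2\ge1$ and all $\eps_0\in[0,1]$,
\[
\sup_{|\cM|\le M_1,\,|\cH|\le M_2}\ \inf_{\widetilde q}\ \sup_{P\in\mathcal P(\cM,\cH,\eps_0)}E_P|\widetilde q-q|\ \asymp\ \min\Big\{1,\ \frac1{\sqrt n}+\eps_0+\frac{\log\max(M_1,M_2)}n\Big\}.
\]
The infimum is over all estimators, and the constants depend only on $\tau$, $\eta$, $\kappa$, $t_0$ and $L$.
\end{theorem}

When one of $M$ candidates is exactly right, uniform consistency can therefore be guaranteed if and only if $\log M=o(n)$, and the root-$n$ rate if and only if $\log M=O(\sqrt n)$. The laws used in Appendix~\ref{app:lower} have $e_a\equiv1/2$, so these limits apply even in a randomized trial. They also apply to $\delta$, since the law in the other arm is held fixed. The proof adapts the mixture technique of \citet{robins}; the argument for the term $\eps_0$ follows \citet{bkw}.

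\section{Discussion}\label{sec:disc}

Residual-life quantiles can be estimated at the parametric rate when a single one of $e^{O(\sqrt n)}$ candidates is correct, and in general no larger number is possible. The correct candidate may describe either survival or the mechanism of treatment and dropout, and the analyst need not know which.

Some limitations remain. The program \eqref{eq:lp} is finite, but its size is exponential in the number of grid points. Our results therefore describe what is statistically attainable, and we report no numerical study. Theorem~\ref{thm:main} is uniform over laws, whereas the coverage statement in Theorem~\ref{thm:clt} is for a fixed law. Theorem~\ref{thm:minimax} concerns the least favorable libraries, and libraries with special structure may allow faster rates. Finally, we have not treated the principal-stratum contrast of \citet{hong}, whose weights involve the outcome curves of both arms.

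\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2018)]{athey} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.
\bibitem[Bai et al.(2013)]{bai} Bai, X., Tsiatis, A. A. and O'Brien, S. M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. \emph{Biometrics} 69, 830--839.
\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Barron and Cover(1991)]{barron} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\bibitem[Chan and Yam(2014)]{chan} Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statist. Sci.} 29, 380--396.
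\bibitem[Chernozhukov et al.(2010)]{cfg} Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.
\bibitem[Foster and Vohra(1998)]{foster} Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. \emph{Biometrika} 85, 379--390.
\bibitem[Gu(2026)]{gu} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem[Gu et al.(2026)]{guetal} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Gupta et al.(2022)]{gupta} Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. \emph{Proc. ITCS}.
\bibitem[Han and Wang(2013)]{han} Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.
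\bibitem[Hirshberg and Wager(2021)]{hirshberg} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\bibitem[Hong et al.(2026)]{hong} Hong, T., Bae, W., Lee, S. K., Choi, D. and Jeong, J.-H. (2026). A causal framework for quantile residual lifetime. arXiv:2602.12682.
\bibitem[Hu and Simchi-Levi(2026)]{hu} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Hubbard et al.(2000)]{hubbard} Hubbard, A. E., van der Laan, M. J. and Robins, J. M. (2000). Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}. Springer.
\bibitem[Kim et al.(2022)]{kim} Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci. USA} 119.
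\bibitem[Li et al.(2020)]{li} Li, W., Gu, Y. and Liu, L. (2020). Demystifying a class of multiply robust estimators. \emph{Biometrika} 107, 919--933.
\bibitem[Luedtke and van der Laan(2016)]{luedtke} Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[van der Laan et al.(2024)]{vdl} van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\bibitem[Vovk et al.(2005)]{vovk} Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proc. AISTATS}.
\bibitem[Wang and Shah(2024)]{wangshah} Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.
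\bibitem[Westling et al.(2024)]{westling} Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119, 1541--1553.
\bibitem[Woodruff(1952)]{woodruff} Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. \emph{J. Amer. Statist. Assoc.} 47, 635--646.
\bibitem[Ying(2023)]{ying} Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\bibitem[Zhang et al.(2026)]{zhang} Zhang, Y., Ma, H. and Zhou, Y. (2026). Efficient inference for quantile treatment effects under right censoring. arXiv:2612.11139.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}: Multiple Robustness}\label{app:main}

Let $\cF_i=\sigma(O_1,\dots,O_i)$ and $\cG_i=\sigma(\cF_{i-1},X_i)$. The grid, the tests and $\nu_i$ at step $i$ are $\cG_i$-measurable. For a quantity $f_i(p)$ that may depend on $O_1,\dots,O_i$, write $\av f=n^{-1}\sum_i\sum_p\nu_i(p)f_i(p)$. For a candidate $c$, put
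\[
\omega(c)=\Big\{\frac{K(c)+\log n}n\Big\}^{1/2},\qquad
\beps(c)=\Big(\frac1n\sum_iE\|c_i-c_i^\circ\|^2\Big)^{1/2}+\frac1n.
\]
The second quantity bounds the root mean square error of the rounded curves. Since curves take values in $[0,1]$,
\begin{equation}\label{eq:errs}
\beps(c)^2\le2\eps(c)+2n^{-2},\qquad\beps(c)\le v(c)+n^{-1}.
\end{equation}

\subsection{Step 1: Proof of Lemma~\ref{lem:score}}

Let $f$ be left-continuous and $h$ right-continuous, both of bounded variation. Fubini's theorem gives
\begin{equation}\label{eq:parts}
\int_{(\alpha,\beta]}f\,dh+\int_{[\alpha,\beta)}h\,df=f(\beta)h(\beta)-f(\alpha)h(\alpha).
\end{equation}
Hence each of the two integrals is bounded in absolute value by
\begin{equation}\label{eq:stieltjes}
2\min\{\|f\|_v\|h\|,\ \|f\|\,\|h\|_v\}.
\end{equation}
The norm $\|\cdot\|_v$ is submultiplicative, and it is at most $2/\eta$ for each of $B$, $Z$, $1/\mu$ and $1/H$. Applying \eqref{eq:stieltjes} to \eqref{eq:score} gives boundedness, and changing one curve at a time gives \eqref{eq:lip}. If $T$ and $C'$ are independent with curves $\mu'$ and $H'$, the mean of the integral in \eqref{eq:score} is $\int_{(0,t]}(H'/H)\,d(\mu'/\mu)$. Since $\int_{(0,t]}d(\mu'/\mu)=\mu'(t)/\mu(t)-1$,
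\[
E\phi_t(\mu,H)-\mu'(t)=\mu(t)\int_{(0,t]}\frac{H'-H}H\,d\Big(\frac{\mu'-\mu}\mu\Big).
\]
Now \eqref{eq:bias} follows from \eqref{eq:stieltjes}. \qed

\subsection{Step 2: Every test has a small average}

Every test has mean zero when $\xi$ has law $p$. For the first two families, \eqref{eq:bias} with $(\mu',H')=(\mu_p,H_p)$ shows that $\phi_t[p]$ and $\phi_t[c;p]$ both have mean $\mu_p(t)$. For the third, the integrand and integrator are independent, and the integrators $B/\mu_p$ and $Z/H_p$ have constant mean one.

A centered variable bounded in absolute value by $b$ has moment generating function at most $e^{\lambda^2b^2/2}$, by Hoeffding's lemma. Thus $\chi_i$ has mean at most one under $p$. Also $0\le\chi_i\le e^{1/2}$, because $y-y^2/2\le1/2$ for all $y$. Let $W_i=\sum_{g,\lambda}W_i(g,\lambda)$. Given $Q\in\mathcal Q_J$, a forecast $p\in\mathcal N_J$ within $1/n$ of $Q$ therefore satisfies
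\[
\sum_\xi Q(\xi)\Gamma_i(p,\xi)\le(1+2/n)W_{i-1}.
\]
The objective in \eqref{eq:lp} is bilinear on a product of polytopes. By von Neumann's minimax theorem, its value is at most $(1+2/n)W_{i-1}$. The law of $\xi_i$ given $\cG_i$ lies in $\mathcal Q_J$ by Assumption~\ref{a3}, so $E(W_i\mid\cG_i)\le(1+2/n)W_{i-1}$. Summing the initial weights gives $W_0\le n^2\{8(n+1)+2\}\le13n^3$. Consequently
\[
E\log^+W_n\le\log(1+13e^2n^3)\lesssim\log n.
\]

Put $\Omega_g^2=(K_g+\log n+\log^+W_n)/n$ and $\sigma_g^2=\av{b_g^2}$. By Jensen's inequality,
\[
\log W_n\ge\log W_n(g,\lambda)\ge-K_g+n\lambda\av g-n\lambda^2\sigma_g^2/2.
\]
Hence $\av g\le\lambda\sigma_g^2/2+\Omega_g^2/\lambda$ for every available $\lambda$. If $\Omega_g/\sigma_g\in[1/n,n]$, choose $\lambda$ within a factor two of this ratio. If the ratio exceeds $n$, choose $\lambda=n$. If it is below $1/n$, choose $\lambda=1/n$ and use $\sigma_g/n\lesssim1/n\lesssim\Omega_g$. In all cases, simultaneously for all tests,
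\begin{equation}\label{eq:small}
\av g\lesssim\Omega_g\sigma_g+\Omega_g^2/n,\qquad E\Omega_g^2\lesssim(K_g+\log n)/n.
\end{equation}

\subsection{Step 3: The forecasts track every accurate candidate}

Let $c$ be active, and write $\rho=\rho_i(p)=\|\tilde c_i-c^p\|$. We claim that the statistic $\zeta$ of its interval test satisfies
\begin{equation}\label{eq:power}
E(\zeta\mid\cG_i)\ge\eta\rho-4\eta^{-1}\|\tilde c_i-c_i^\circ\|.
\end{equation}
Put $F=s\{D-D(\alpha)\}$. The step function $D$ takes all its values on $[0,\beta]$ at grid points of that interval, and $D(0)=0$. The choices of $\alpha$ and $\beta$ therefore give
\[
F(\alpha)=0,\qquad F\ge0\text{ on }[\alpha,\beta],\qquad F(\beta)\ge\|D\|\ge\rho.
\]
In the following displays the true curves are evaluated at $X_i$.

\paragraph{Case 1: $c\in\cM$.} Here
\[
E(\zeta\mid\cG_i)=s\int_{(\alpha,\beta]}H^\circ\,d\Big(\frac{\mu^\circ}{\mu_p}\Big)=\int_{(\alpha,\beta]}H^\circ\,dF+s\int_{(\alpha,\beta]}H^\circ\,d\Big(\frac{\mu^\circ-\tilde c_i}{\mu_p}\Big).
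\]
By \eqref{eq:parts}, the first integral on the right is $H^\circ(\beta)F(\beta)-\int_{[\alpha,\beta)}F\,dH^\circ$. This is at least $\eta\rho$, because $F\ge0$ and $H^\circ$ is nonincreasing. By \eqref{eq:stieltjes} and $\|H^\circ\|_v\le2$, the second is at most $4\eta^{-1}\|\tilde c_i-\mu^\circ\|$ in absolute value.

\paragraph{Case 2: $c\in\cH$.} Here
\[
E(\zeta\mid\cG_i)=\int_{[\alpha,\beta)}\mu^\circ\,dF+s\int_{[\alpha,\beta)}\mu^\circ\,d\Big(\frac{H^\circ-\tilde c_i}{H_p}\Big).
\]
The first integral is $\mu^\circ(\beta)F(\beta)-\int_{(\alpha,\beta]}F\,d\mu^\circ\ge\eta\rho$, and the second is bounded as before. This proves \eqref{eq:power}.

\medskip
Let $g=\rho\zeta$ and $S^2=E\av{\rho^2}$. Since $|\zeta|\lesssim1$, we have $E\sigma_g^2\lesssim S^2$. Combining \eqref{eq:power}, \eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
\eta S^2-4\eta^{-1}\beps(c)S\le E\av g\lesssim\omega(c)S+\omega(c)^2/n.
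\]
Solving for $S$ and then using the triangle inequality yields
\begin{equation}\label{eq:track}
E\av{\|c^p-\tilde c\|^2}\lesssim\beps(c)^2+\omega(c)^2,\qquad
E\av{\|c^p-c^\circ\|^2}\lesssim\beps(c)^2+\omega(c)^2.
\end{equation}
The second bound also holds for inactive $c$, since then $\omega(c)>1$.

\subsection{Step 4: A martingale expansion}

\begin{lemma}\label{lem:exp}
Let $c^{(0)},\dots,c^{(m)}$, $m\ge0$, be active candidates from one library, and let $c'$ belong to the other. Write $\omega_k=\omega(c^{(k)})$, $\beps_k=\beps(c^{(k)})$ and $\varrho=\beps(c')+\omega(c')$. Then, for $t\in\cT$,
\[
\widehat\psi(t)-\psi(t)=M_n(t)+R_n(t),
\]
where $EM_n(t)^2\lesssim1/n$, and $R_n^*=\max_{t\in\cT}|R_n(t)|$ satisfies
\begin{equation}\label{eq:rem}
ER_n^*\lesssim\omega_0(\omega_0+\beps_0)+\sum_{k=1}^m(\omega_{k-1}+\omega_k)(\beps_{k-1}+\beps_k)+\min\{\eps(c^{(m)}),\,v(c^{(m)})\varrho\}.
\end{equation}
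Moreover,
\begin{equation}\label{eq:eff}
nE\Big[M_n(t)-\frac1n\sum_i\{\phi_t^\circ(O_i)-\psi(t)\}\Big]^2\lesssim\beps_m^2+\varrho^2.
\end{equation}
\end{lemma}

\begin{proof}
We have the telescoping identity
\[
\widehat\psi(t)-\av{\phi_t[c^{(m)};p]}=\av{\phi_t[p]-\phi_t[c^{(0)};p]}+\sum_{k=1}^m\av{\phi_t[c^{(k-1)};p]-\phi_t[c^{(k)};p]}.
\]
Each term on the right, with either sign, is the average of a test. By \eqref{eq:lip}, the bound $b_g$ of that test is at most a constant times the distance between the two curves being exchanged. Neither this distance nor $\Omega_g$ depends on $t$. Apply \eqref{eq:small}, take the maximum over $t$, and use the Cauchy--Schwarz inequality, together with \eqref{eq:track} for the first term. This gives the first two terms of \eqref{eq:rem}. The contributions $E\Omega_g^2/n$ are absorbed because $\omega_k\lesssim1$ and $\beps_k\ge1/n$.

Let $V_i(t)$ be $\sum_p\nu_i(p)\phi_t[c^{(m)};p]$ evaluated at $O_i$, with the unrounded curve $c_i^{(m)}$ in place of the rounded one. By \eqref{eq:lip}, this replacement costs $O(1/n)\lesssim\omega_0^2$. Define
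\[
M_n(t)=\frac1n\sum_i\big[V_i(t)-E\{V_i(t)\mid\cF_{i-1}\}\big].
\]
The summands are bounded martingale differences, so $EM_n(t)^2\lesssim1/n$. Suppose that the chain lies in $\cM$; the other case is the same with the two curves interchanged. By \eqref{eq:bias}, uniformly in $t$,
\[
|E\{V_i(t)\mid\cG_i\}-\mu^\circ(t\mid X_i)|\lesssim\min\Big\{\|c_i^{(m)}-\mu^\circ\|,\ \|c_i^{(m)}-\mu^\circ\|_v\sum_p\nu_i(p)\|H_p-H^\circ\|\Big\}.
\]
Also $E\{\mu^\circ(t\mid X_i)\mid\cF_{i-1}\}=\psi(t)$. Average over $i$, and use the Cauchy--Schwarz inequality and \eqref{eq:track} for $c'$. It follows that $E\max_t|n^{-1}\sum_iE\{V_i(t)\mid\cF_{i-1}\}-\psi(t)|$ is bounded by a constant times the last term of \eqref{eq:rem}.

Finally, the difference in \eqref{eq:eff} is the average of the variables $V_i(t)-\phi_t^\circ(O_i)$, each centered given $\cF_{i-1}$. Orthogonality of martingale differences, \eqref{eq:lip} and \eqref{eq:track} for $c'$ give \eqref{eq:eff}.
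\end{proof}

Take $m=0$ and $c^{(0)}=c$. By \eqref{eq:errs}, the lemma gives $ER_n^*\lesssim\omega(c)^2+\eps(c)$. For a pair from opposite libraries, labeled so that $v(c)\le v(c')$, it also gives
\[
ER_n^*\lesssim\omega(c)^2+\omega(c)v(c)+v(c)\{v(c')+\omega(c')\}\lesssim\omega(c)^2+\omega(c')^2+v(c)v(c').
\]
If $r_n\ge1/2$, the risk bound of the theorem follows from $|\widehat q-q|\le\ell$. Otherwise, a candidate or pair that attains $r_n$ to within $1/n$ is active, and it provides an expansion with
\begin{equation}\label{eq:rn}
ER_n^*\lesssim r_n+(\log n)/n.
\end{equation}

\subsection{Step 5: Passing to the quantile}

For $\theta\in(0,\ell]$, let $\theta^+$ be $\theta$ rounded up to a multiple of $\ell/n$. Then
\begin{equation}\label{eq:int}
\widehat q(z)-q=\int_0^\ell\big[I\{\sqrt n\,\widehat U(\theta^+)<z\}-I(\theta<q)\big]\,d\theta.
\end{equation}
Put $M_n^U(\theta)=(1-\tau)M_n(t_0)-M_n(t_0+\theta^+)$. If $|\theta-q|>2\ell/n$, then $\theta^+$ is on the same side of $q$ as $\theta$, and $|\theta^+-q|\ge|\theta-q|/2$. Recall that $U<0$ to the left of $q$ and $U\ge0$ to the right. By Assumption~\ref{a4}, the integrand in \eqref{eq:int} can be nonzero at such a $\theta$ only if
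\begin{equation}\label{eq:miss}
|M_n^U(\theta)|+2R_n^*+|z|/\sqrt n\ge\kappa|\theta-q|/2.
\end{equation}
For $z=0$, one of the first two terms must be at least $\kappa|\theta-q|/4$. Chebyshev's inequality gives
\[
E|\widehat q-q|\lesssim\frac1n+ER_n^*+\int_{\mathbb R}\min\Big(1,\frac1{ny^2}\Big)dy\lesssim ER_n^*+n^{-1/2}.
\]
With \eqref{eq:rn}, this proves the risk bound.

Under the weaker condition, fix $\theta\ne q$. For large $n$, $U(\theta^+)$ has the sign of $\theta-q$ and is bounded away from zero. If $r_n\to0$, then $\widehat U(\theta^+)-U(\theta^+)\to0$ in probability. Dominated convergence in \eqref{eq:int} gives $E|\widehat q-q|\to0$. \qed

\section{Proof of Theorem~\ref{thm:clt}: Efficient Inference}\label{app:clt}

\subsection{Step 0: Proof of Lemma~\ref{lem:dense}}

Enlarge $\mathcal D$ so that it is dense and contains $0$ and $L$. The step curves with rational values and finitely many jumps, all in $\mathcal D$, form a countable set. They approximate uniformly every curve of the same kind that is continuous off $\mathcal D$: take a fine partition from $\mathcal D$ containing all large jumps. As candidates, take all functions of $x$ that equal one such step curve on each cell of a finite partition from the algebra generated by rational boxes. There are countably many.

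Given a law and $\gamma>0$, assign to each $x$ the first step curve within $\gamma$ of the true curve. This assignment is measurable, and finitely many step curves account for probability at least $1-\gamma$. Approximating the corresponding Borel sets by sets of the algebra gives a candidate with $\eps(c)\le3\gamma$. Its code length is fixed, so $K(c)/n\to0$. \qed

\subsection{Step 1: The remainder is negligible}

We show that Lemma~\ref{lem:exp} can be applied with
\begin{equation}\label{eq:neg}
\sqrt n\,ER_n^*\to0,\qquad\beps_m\to0,\qquad\varrho\to0.
\end{equation}
The last condition can be met because both libraries are consistent. Under (i), use the candidate that gave \eqref{eq:rn}. It has $\eps(c)\le r_n+1/n$ or $v(c)^2\le r_n+1/n$, so \eqref{eq:neg} follows from \eqref{eq:errs}.

Under (ii) we use chaining. For each $l$, take a net point within $2^{-l}$ of the true curves, and let $K_l$ be its code length. The entropy condition gives $\sum_l2^{-l}K_l^{1/2}<\infty$, and hence $K_l=o(4^l)$. Choose $l_0$ with $2^{l_0}\asymp n^{1/8}$. Let $l_1$ be the largest $l\le\log_2n$ with $K_l\le n$. Then $4^{l_1}/n\to\infty$, and the points at levels $l_0,\dots,l_1$ are active because $K_l$ is nondecreasing. The point at level $l$ has $\beps\le2^{1-l}$. For this chain, \eqref{eq:rem} gives
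\[
\sqrt n\,ER_n^*\lesssim\frac{K_{l_0}+\log n}{\sqrt n}+\sum_{l\ge l_0}2^{-l}(K_l+\log n)^{1/2}+\sqrt n\,2^{-l_1}\to0.
\]

\subsection{Step 2: Local expansion}

Let $t^*=t_0+q$ and $\dot u=U'(q)$. Continuity of $U$ at $q$ gives $U(q)=0$. It also implies that, almost surely, $\mu^\circ(\cdot\mid X)$ is continuous at $t^*$ and $T\ne t^*$ on $\{A=a\}$. By \eqref{eq:score}, $t\mapsto\phi_t^\circ$ is then almost surely continuous at $t^*$. Dominated convergence gives
\begin{equation}\label{eq:cont}
E\sup_{|t-t^*|\le\gamma}|\phi_t^\circ-\phi_{t^*}^\circ|^2\to0\quad\text{as }\gamma\to0.
\end{equation}
Put $\mathbb G_n=n^{-1/2}\sum_iI_a(O_i)$, a normalized sum of bounded centered variables, and $\theta_y=q+y/\sqrt n$. For fixed $y$, we have $\sqrt n\,U(\theta_y^+)\to\dot uy$. By \eqref{eq:eff}, \eqref{eq:neg} and \eqref{eq:cont},
\begin{equation}\label{eq:local}
\sqrt n\,\widehat U(\theta_y^+)=\dot u\,(y-\mathbb G_n)+o_p(1).
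\end{equation}

\subsection{Step 3: Inversion}

Fix $z$ and substitute $\theta=\theta_y$ in \eqref{eq:int}. This writes $\sqrt n\{\widehat q(z)-q\}$ as an integral over $y$. Fix $y_0\ge\max\{2\ell,\,4(|z|+2)/\kappa\}$, where $\kappa$ is a constant for which Assumption~\ref{a4} holds.

Let $\gamma>0$. By Fubini's theorem and dominated convergence, the set of $y\in[-y_0,y_0]$ at which the error in \eqref{eq:local} exceeds $\gamma$ has expected length tending to zero. Off this set, $I\{\sqrt n\,\widehat U(\theta_y^+)<z\}$ agrees with $I(y<\mathbb G_n+z/\dot u)$, except on an interval of length $2\gamma/\dot u$. The integral over $[-y_0,y_0]$ therefore equals $\mathbb G_n+z/\dot u$ clipped to $[-y_0,y_0]$, plus $o_p(1)$.

The event $\sqrt nR_n^*\le1$ has probability tending to one. On it, \eqref{eq:miss} shows that a nonzero integrand at $|y|>y_0$ requires $\sqrt n|M_n^U(\theta_y)|\ge\kappa|y|/4$. By Chebyshev's inequality, the set of such $y$ has expected length $O(1/y_0)$. Let $n\to\infty$ and then $y_0\to\infty$. Since $\mathbb G_n$ is tight,
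\begin{equation}\label{eq:qz}
\sqrt n\{\widehat q(z)-q\}=\mathbb G_n+z/\dot u+o_p(1).
\end{equation}
The case $z=0$ is the stated expansion.

\subsection{Step 4: Variance estimation}

By \eqref{eq:qz}, $\sqrt n\{\widehat q(1)-\widehat q(0)\}\to1/\dot u$ in probability. By \eqref{eq:lip}, \eqref{eq:track} and consistency of both libraries,
\[
\frac1n\sum_iE\max_{t\in\cT}|\widehat\phi_i(t)-\phi_t^\circ(O_i)|^2\to0.
\]
Moreover, $t_0+\widehat q$ lies in $\cT$ and converges to $t^*$ in probability. With \eqref{eq:cont}, these facts give $n^{-1}\sum_i\{\widehat I_{a,i}-I_a(O_i)\}^2\to0$ in probability. Hence $\widehat\sigma^2\to\sigma^2$ in probability, and the central limit theorem and Slutsky's lemma complete the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}: Minimax Rate}\label{app:lower}

The upper bound follows from Theorem~\ref{thm:main}, with code lengths $\log M_1$ and $\log M_2$, and from $|\widehat q-q|\le\ell$. We prove the lower bound.

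\subsection{Step 1: A family of conditional laws}

Let $\pi=(1+\tau)/2$ and $\gamma_0=(1-\tau)/4$. For $|\alpha|,|\beta|\le\gamma_0$, define a law $Q^{\alpha,\beta}$ of $(A,Y,\Delta)$ as follows. Treatment $a$ has probability $1/2$, and follow-up in the other arm has a fixed law. In arm $a$, the times $T$ and $C$ are independent. With probability $\pi(1+\alpha)$, $T$ is uniform on $(t_0,L)$, and otherwise $T=2L$. With probability $(1-\beta)/2$, $C=t_0/2$, and otherwise $C=3L$.

The four events ``other arm'', ``censored'', ``died before $L$'' and ``followed beyond $L$'' have probabilities
\[
\frac12,\qquad\frac{1-\beta}4,\qquad\frac{(1+\beta)\pi(1+\alpha)}4,\qquad\frac{(1+\beta)\{1-\pi(1+\alpha)\}}4.
\]
Each is at least $(1-\tau)/32$. Given any one of the events, the law of the observation does not depend on $(\alpha,\beta)$. It follows that
\begin{equation}\label{eq:mix}
\tfrac12\big(Q^{\alpha,\beta}+Q^{-\alpha,-\beta}\big)=Q^{\alpha\beta,0}.
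\end{equation}

Let the first coordinate of $X$ be uniform on $[0,1]$ and the others zero. Allow $(\alpha,\beta)$ to depend on $X$, and generate $T_a$ independently of $A$ given $X$. Assumptions~\ref{a1}--\ref{a3} then hold. If $\bar\alpha$ is the mean of $\alpha$, then
\[
U(\theta)=\pi(1+\bar\alpha)\theta/\ell-\tau,\qquad q=\frac{\tau\ell}{\pi(1+\bar\alpha)}.
\]
Since $\pi(1+\bar\alpha)\ge(1+3\tau)/4$, we have $0<q<\ell$, and Assumption~\ref{a4} holds. Changing $\bar\alpha$ from $0$ to $w\in[0,\gamma_0]$ moves $q$ by at least $\tau\ell w/2$.

\subsection{Step 2: Indistinguishable mixtures}

Let $s_1(X),s_2(X),\dots$ be the Rademacher functions of the first coordinate, which are independent uniform signs. Fix $\alpha,\beta\in[0,\gamma_0]$. Let $P_0$ have conditional law $Q^{\alpha\beta,0}$ given $X$. For $1\le j\le m$, let $P_j$ have conditional law $Q^{\alpha s_j(X),\beta s_j(X)}$. The laws $P_1,\dots,P_m$ share one value of $q$, which differs from that of $P_0$ by at least $\tau\ell\alpha\beta/2$.

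By \eqref{eq:mix}, $dP_j/dP_0=1+s_j(X)\,k(A,Y,\Delta)$ for a function $k$ with $|k|\le\gamma_1(\alpha+\beta)$, where $\gamma_1$ depends only on $\tau$. Under $P_0$, $X$ is independent of $(A,Y,\Delta)$. The product of the $j$th and $j'$th likelihood ratios thus has mean $1+I(j=j')E_0k^2$, and
\begin{equation}\label{eq:chi}
\chi^2\Big(\frac1m\sum_{j=1}^mP_j^{\otimes n},\ P_0^{\otimes n}\Big)\le\frac{\exp\{n\gamma_1^2(\alpha+\beta)^2\}-1}m.
\end{equation}
When this is at most one, the total variation distance is at most $1/2$. For any estimator, the risks under $P_0$ and under the mixture then sum to at least half the separation of the quantiles. Hence
\begin{equation}\label{eq:lecam}
\inf_{\widetilde q}\max_{0\le j\le m}E_{P_j}|\widetilde q-q(P_j)|\ge\tau\ell\alpha\beta/8.
\end{equation}

\subsection{Step 3: The three terms}

\paragraph{Number of candidates.} Let $M=\max(M_1,M_2)\ge2$ and $m=M-1$. Fill the larger library with the $M$ true curve-valued functions of its kind under $P_0,\dots,P_m$. All these laws then belong to $\mathcal P(\cM,\cH,0)$. Take
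\[
\alpha=\beta=\min\Big\{\gamma_0,\ \frac1{2\gamma_1}\Big(\frac{\log M}n\Big)^{1/2}\Big\}.
\]
The right side of \eqref{eq:chi} is at most one, and \eqref{eq:lecam} gives a lower bound of order $\min\{1,(\log M)/n\}$.

\paragraph{Approximation error.} Let $\cM$ contain the outcome curve of $Q^{0,0}$. Take $\alpha=\gamma_0\eps_0$ and $\beta=\gamma_0$, and choose $m$ so large that \eqref{eq:chi} is at most one. The outcome curves of all the $P_j$ are within $\eps_0$ of the candidate, and \eqref{eq:lecam} gives a lower bound of order $\eps_0$.

\paragraph{Sampling error.} Let $\cH$ contain the weight curve of $Q^{0,0}$. This is also the weight curve of $Q^{\alpha,0}$. Compare the two laws with these conditional laws given $X$. For $\alpha$ a sufficiently small multiple of $n^{-1/2}$, the chi-squared divergence between their $n$-fold products is at most one. Their quantiles differ by at least $\tau\ell\alpha/2$, so the argument for \eqref{eq:lecam} gives a lower bound of order $n^{-1/2}$.

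\medskip
The supremum over libraries is at least the largest of these three bounds, and hence at least one third of their sum. \qed

\end{document}
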